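# A Square-Root Law for Partitioned Sampling of Public Opinions

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioned sampling, proposed by Huang, Li and Chen, groups people who are likely to agree and interviews one person per group. A pollster could instead choose each respondent after hearing the earlier answers, and combine the answers nonlinearly. We determine how much this freedom can gain. Suppose that opinions follow the voter model with innate opinions on an arbitrary network, and that some poll reaches error $\varepsilon$ with $r$ interviews. We prove that partitioned sampling reaches the same error, without bias, using $O(\sqrt r/\varepsilon)$ interviews. Thus, whenever any poll saves a factor $s$ over the classical sample size $\varepsilon^{-2}$, partitioned sampling saves a factor $\Omega(\sqrt s)$. The square root is optimal, and the partition is computed efficiently from pairwise similarities alone. Up to logarithmic factors, the same law holds for Ising ferromagnets and, against unbiased polls, for every totally positive opinion distribution. It fails when people follow majorities.

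## 1 Introduction

Interviews are the main cost of a poll. Uniform sampling needs about $\varepsilon^{-2}$ of them to reach standard error $\varepsilon$, and it ignores the fact that people take their opinions from one another. Huang, Li and Chen (2017) showed how to use this fact without introducing bias. Their *partitioned sampling* method divides the population according to pairwise opinion similarities, which they computed in the Voter model with Innate Opinions (VIO). They proved that suitable partitions are never worse than uniform sampling.

The question behind their work is how many interviews knowledge of a social network can save, and how much of that saving a partition delivers. One might expect it to deliver little. If opinions along a path change at a single unknown place, binary search finds the exact average with logarithmically many interviews, and no partition does so. A complicated network could allow far more elaborate deductions.

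In this paper, we compare partitioned sampling with all polls. The competing poll may know the whole opinion distribution, choose respondents adaptively, use any estimator, and have a small bias (Section 2). We prove that on every network, a simple partitioning algorithm obtains the square root of the competitor's saving, up to an absolute constant (Section 3).

The proof has two steps (Section 4). First, a poll that estimates the average unusually well must expose enough to predict most individual opinions. Second, if most opinions can be predicted after few interviews, then most people almost always agree with some member of a small random panel. We then show that the square root cannot be improved, and that positive correlation alone does not imply the law (Section 5).

Our contributions are: (a) a tight comparison between partitioned sampling and arbitrary polls in the VIO model, (b) a lower bound on the error of every poll in that model, computable from the similarities, and (c) an extension to totally positive distributions through a new entropy inequality.

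**Related Work.** Godambe and Joshi (1965) gave a lower bound on the expected variance of unbiased estimators when the units are independent. Armstrong (2022) proved asymptotic efficiency bounds that cover adaptive designs, also for independent units. For populations correlated along a line, Cochran (1946) and Hájek (1959) compared non-adaptive designs with linear estimators. Under dependent priors the best design is in general adaptive (Zacks 1969; Thompson and Seber 1996). We know of no earlier bound on the size of this advantage for voter or Ising opinions on general networks.

Among network methods, Dasgupta, Kumar and Sivakumar (2012) ask respondents about their friends, whereas our respondents report only their own opinions. Gao, Zhao and Swami (2014) study sets of people whose opinions determine all others under a majority rule.

We borrow several ideas. The prediction step uses the change-of-measure bound of Chapman and Robbins (1951), and resembles the decision-tree inequality of O'Donnell and Servedio (2007). Adaptive selection is handled by an exponential-moment argument, as in Russo and Zou (2016). Our nearest-neighbor inequalities were suggested by Foster's (1949) theorem on electrical networks. Lemma 5 adapts Razborov's (1992) argument on submodular complexity measures to a setting without negation. Eldan and Shamir (2020) prove different entropy lower bounds under a log-concavity condition.

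## 2 Formulating the Polling Problem

Let $V$ be a population of $n$ people. A *profile* $f\in\{0,1\}^V$ lists their opinions, and the goal is to estimate $\bar f=\frac1n\sum_i f_i$. The profile is drawn from an opinion model. As in Huang, Li and Chen, subscripts $M$ and $S$ refer to the randomness of the model and of the sampling. An expectation without a subscript is over all randomness.

The *similarity* of $i$ and $j$ is $\sigma_{ij}=\Pr[f_i=f_j]$. The distance $d(i,j)=1-\sigma_{ij}$ satisfies the triangle inequality.

**Definition 1.** A *poll with $r\ge1$ interviews* draws a random seed independently of $f$ and asks $r$ people for their opinions, with repetitions allowed. Each respondent is a function of the seed and the earlier answers. The seed and the answers form the *transcript*. The output $T$ is any real function of the transcript with finite variance on every profile. Put
$$b=\max_{f\in\{0,1\}^V}\big|\mathbb E_S[T]-\bar f\big|,\qquad v=\mathbb E_M[\operatorname{Var}_S(T)].$$
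The poll is an *$(r,\varepsilon)$-poll* if $b^2+v\le\varepsilon^2$, and it is *unbiased* if $b=0$.

For unbiased polls, this is the objective of Huang, Li and Chen. Some control of the bias is necessary. With independent fair opinions, for example, announcing $1/2$ has mean squared error $1/(4n)$ and requires no interviews.

We state sample sizes for $0<\varepsilon\le1$. The *saving* of an $(r,\varepsilon)$-poll is $s=\varepsilon^{-2}/r$.

Partitioned sampling with a *simple partition* interviews one uniform member of each group $G$ and gives the answer weight $|G|/n$. It is unbiased. By Theorem 1 of Huang, Li and Chen, its expected variance is
$$\frac1{2n^2}\sum_G\ \sum_{i,j\in G}d(i,j).\tag{1}$$
By their Theorem 2, partitions with several samples per group do no better than simple partitions with the same budget.

## 3 Competing with Every Poll

We use a standard construction, which forms groups around random centers.

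> **Algorithm 1: Random-Center Partitioning**
>
> **Require:** the distances $d$ and an integer $k\ge1$.
>
> 1. If $2k>n$, output the partition into singletons.
> 2. Otherwise draw $k$ independent uniform centers from $V$.
> 3. Form clusters by assigning each person to a nearest center.
> 4. Cut each cluster into groups of size $\lceil n/k\rceil$ and at most one smaller group.
> 5. **Output:** the resulting simple partition.

The algorithm takes $O(nk)$ time and produces at most $2k$ groups. Let $\mathcal V_k$ be its expected sample variance, averaged over the centers.

For a list $z=(z_0,\dots,z_k)$ of people, define
$$\mathrm{NN}(z)=\sum_{j=0}^k\min_{l\ne j}d(z_j,z_l).$$
Let $\Delta_k=\mathbb E[\mathrm{NN}(z)]/(k+1)$, where the $z_j$ are independent and uniform. By symmetry, $\Delta_k$ is the mean distance from a random person to the nearest of $k$ random centers.

**Lemma 1.** *In every opinion model, $\mathcal V_k\le 3\Delta_k/(2k)$. Moreover, on every fixed profile, the sample variance is at most three times that of uniform sampling with replacement with $2k$ interviews.*

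Our main result bounds $\Delta_k$ in terms of the performance of any poll. The opinion models are defined in Section 4.

**Theorem 1.** *Let opinions follow the VIO model, with any network and any parameters, in the steady state or at any fixed time. If an $(r,\varepsilon)$-poll exists, then*
$$\Delta_k\le 80\,\varepsilon\sqrt r+\frac{25r}{k}\qquad\text{for every }k\ge1.\tag{2}$$
*Consequently $\mathcal V_k\le\varepsilon^2$ for $k=\lceil121\sqrt r/\varepsilon\rceil$.*

*Proof (Sketch).* Reveal the chain of copying behind each answer. Suppose many opinions remained uncertain. We could then tilt the unrevealed choices so that the average moves noticeably while a second run of the poll barely changes. This would contradict the bound on the bias.

Next, surround the members of a random list by disjoint balls in the distance $d$. The copying choices inside each ball create uncertainty proportional to its radius, and $r$ chains can remove only a limited part of the total. Hence the radii are small on average. Appendix A.2 gives the full proof. ∎

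Theorem 1 turns a saving of $s$ by any poll into a saving of at least $\sqrt s/244$ by partitioned sampling. In particular, a family of networks admits unbounded savings if and only if partitions achieve unbounded savings. We have not optimized the constants.

The theorem is also a lower bound of the Godambe–Joshi type for correlated opinions. Every $(r,\varepsilon)$-poll satisfies
$$\varepsilon\ \ge\ \sup_{k\ge1}\frac{\Delta_k-25r/k}{80\sqrt r},$$
and the right side depends only on the similarities.

The law extends to models in which nobody copies anyone.

**Theorem 2.** *Suppose that an $(r,\varepsilon)$-poll exists.*

*(a) If the opinion distribution is totally positive and the poll is unbiased, then $\mathcal V_k\le\varepsilon^2$ for some $k=O\big(\frac{\sqrt r}{\varepsilon}\log^4(2n)\big)$.*

*(b) If the opinion distribution is an Ising ferromagnet, then $\mathcal V_k\le\varepsilon^2$ for some $k=O\big(\frac{\sqrt r}{\varepsilon}\log^3\frac{2r}{\varepsilon}\big)$.*

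*The implied constants are absolute.*

### 3.1 Working with Estimated Similarities

The pollster does not need the model itself if she has past or simulated profiles.

**Proposition 1.** *Run Algorithm 1 with the empirical disagreement frequencies of $t$ profiles, drawn from the model independently of each other and of $f$. Its expected variance is then at most $\frac3k\big(\Delta_k+\frac{\ln k}{t}\big)$.*

Thus $\lceil\sqrt s\,\ln k\rceil$ profiles preserve both theorems up to constants, where $s$ is the competitor's saving.

## 4 Opinion Models

Given information $\mathcal G$, define the *prediction errors*
$$\mathrm{err}(i)=\mathbb E[\operatorname{Var}(f_i\mid\mathcal G)],\qquad \overline{\mathrm{err}}=\frac1n\sum_{i\in V}\mathrm{err}(i).$$
For each family of models, we first bound $\overline{\mathrm{err}}$ and then bound $\mathrm{NN}$ in terms of the prediction errors.

### 4.1 Copying Models

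In the VIO model, people have independent Bernoulli innate opinions, which they express at time zero. Person $i$ updates at Poisson rate $\lambda_i$. At an update she returns to her innate opinion with *inward probability* $p_i>0$. Otherwise she copies an out-neighbor, chosen in proportion to the edge weights.

We work with a discrete form of the usual backward description of voter models (Holley and Liggett 1975).

**Definition 2.** A *copying model* is a finite, totally ordered set $W\supseteq V$ whose two least elements are *terminals*, with opinions $0$ and $1$. Every other vertex $w$ independently chooses a parent $u<w$ with probability $P(w,u)$ and takes its opinion. The *lineage* of $w$ is the path of parents from $w$ to a terminal. The *trace* of a poll consists of its seed and the lineages of its respondents.

Every VIO distribution is a limit of copying models (Appendix A.2). The trace is a device of the analysis, and the pollster does not see it.

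**Lemma 2.** *In a copying model, let $\mathcal G$ be the trace of an $(r,\varepsilon)$-poll. Then $\overline{\mathrm{err}}\le5\varepsilon\sqrt r$.*

**Lemma 3.** *In a copying model, let $\mathcal G$ be the trace of a poll with $r$ interviews. Every fixed list $z$ satisfies*
$$\mathrm{NN}(z)\le25r+16\sum_j\mathrm{err}(z_j).$$

A single lineage may reveal arbitrarily many opinions. Lemma 3 says that people whose opinions are reliably revealed in this way must be close to one another.

### 4.2 Totally Positive Models

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A distribution $\mu$ on profiles is *totally positive*, or MTP₂, if
$$\mu(x\vee y)\,\mu(x\wedge y)\ge\mu(x)\,\mu(y)\qquad\text{for all }x,y.$$
Conditioning on the values of some coordinates clearly preserves this property. So does taking marginals (Karlin and Rinott 1980). The property implies $\operatorname{Cov}(f_i,f_j)\ge0$ for all $i,j$ (Fortuin, Kasteleyn and Ginibre 1971).

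The main example is the *Ising ferromagnet*
$$\mu(f)\propto\exp\Big(\sum_{i<j}J_{ij}\mathbf 1[f_i=f_j]+\sum_ih_if_i\Big),\qquad J_{ij}\ge0,\quad h_i\in\mathbb R.$$
We allow it to have hidden coordinates outside $V$.

**Lemma 4.** *Let $\mathcal G$ be the transcript of an $(r,\varepsilon)$-poll.*

*(a) For a totally positive model and an unbiased poll, $\overline{\mathrm{err}}\le\varepsilon\sqrt r\,\log_2(2n)$.*

*(b) For an Ising ferromagnet, $\overline{\mathrm{err}}\le5\varepsilon\sqrt r$.*

Given profiles $x^1,\dots,x^t$, call $(x^1_i,\dots,x^t_i)$ the *record* of person $i$. In general, $t$ likely profiles can produce $2^t$ different records. Under total positivity the growth is only linear.

**Lemma 5.** *If $\mu$ is totally positive and $x^1,\dots,x^t$ lie in its support, then the number of distinct non-constant records is at most*
$$\frac32\sum_{j=1}^t\log_2\frac1{\mu(x^j)}.$$

This yields an entropy inequality and a counterpart of Lemma 3.

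**Lemma 6.** *In a totally positive model, let $z$ be a list of $N\ge2$ people whose opinions have joint entropy $H$ bits. Then*
$$\mathrm{NN}(z)\le5+6H\ln^2(2N).$$
*If $\mathcal G$ is the transcript of a poll with $r$ interviews, then*
$$H\le r+2+2\log_2N\sum_j\mathrm{err}(z_j).$$

## 5 Limits of the Guarantee

The square root is optimal for arbitrarily large savings, even if the best partition is used.

**Theorem 3.** *Fix an integer $c\ge2$, let $r$ be sufficiently large, and put $\varepsilon^2=5/(c^2r)$. There are a VIO instance and an Ising ferromagnet such that, in each of them, an unbiased $(r,\varepsilon)$-poll exists, but every partition with expected variance at most $\varepsilon^2$ uses more than $\sqrt r/(20\varepsilon)$ samples.*

The way in which people influence one another also matters.

**Proposition 2.** *Take $t\ge3$ leaders with independent fair opinions. For each triple of leaders, add one person who holds their majority opinion. For $r=t+1$ and $\varepsilon^2=1/(9n)$, an unbiased $(r,\varepsilon)$-poll exists. Every partition with expected variance at most $\varepsilon^2$ uses $\Omega(t^3)$ samples, although $\sqrt r/\varepsilon=O(t^2)$.*

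These opinions are increasing functions of independent bits, so they are positively associated (Harris 1960). Total positivity therefore cannot be weakened to positive association in Theorem 2. We do not know whether the logarithms in that theorem are needed.

# Appendix

Section A.1 analyzes the algorithm. Sections A.2 and A.3 prove Theorems 1 and 2, together with their lemmas. Section A.4 treats the examples.

## A Mathematical Proofs

### A.1 Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** If $2k>n$, the variance is zero. Otherwise every group satisfies $|G|/n\le1/k+1/n\le3/(2k)$. Fix the centers and the profile, and let $\bar f_G$ be the mean opinion of $G$. The mean minimizes the sum of squared deviations, so for any numbers $a_G$ the sample variance satisfies
$$\sum_G\frac{|G|}{n^2}\sum_{i\in G}(f_i-\bar f_G)^2\le\frac3{2kn}\sum_G\sum_{i\in G}(f_i-a_G)^2.\tag{3}$$
For the first claim, let $a_G$ be the opinion of the center of the cluster containing $G$, and take expectations. For the second, take $a_G=\bar f$, which gives the bound $3\bar f(1-\bar f)/(2k)$. ∎

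**Proof of Proposition 1.** Fix a person $i$ and the centers, and let $\hat d$ be the empirical distance. For each center $z$,
$$\mathbb E\,e^{-t\hat d(i,z)}=\big(1-(1-e^{-1})d(i,z)\big)^t\le e^{-td(i,z)/2}.$$
Let $\hat z$ be the center chosen for $i$. Summing over the centers gives
$$\mathbb E\exp\big(td(i,\hat z)/2-t\hat d(i,\hat z)\big)\le k.$$
Also $\mathbb E\,\hat d(i,\hat z)\le\min_z d(i,z)$. By Jensen's inequality,
$$\mathbb E\,d(i,\hat z)\le2\min_z d(i,z)+\frac{2\ln k}t.$$
Now apply (3) as before. ∎

### A.2 Proof of Theorem 1

Fix $r$. Call a distribution of profiles *tiltable* if there is a second distribution, with expectation $\tilde{\mathbb E}$, such that:

- **(T1)** $\tilde{\mathbb E}f_i-\mathbb Ef_i\ge\operatorname{Var}(f_i)/(2\sqrt r)$ for every $i\in V$.
- **(T2)** $|\tilde{\mathbb E}T-\mathbb ET|\le\operatorname{Var}(T)^{1/2}$ for every poll with $r$ interviews. The variance is over the seed and the original distribution.

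To verify (T2), it suffices to find data that determine $T$ and whose likelihood ratio has the form $L=\ell_1\cdots\ell_r$, where each $\ell_j$ has mean $1$ and variance at most $1/(4r)$ given the past. In that case $\mathbb EL^2\le(1+\frac1{4r})^r<2$, and hence
$$|\tilde{\mathbb E}T-\mathbb ET|=|\operatorname{Cov}(T,L)|\le\operatorname{Var}(T)^{1/2}.$$

**Claim 1.** *Let $\mathcal G$ be the transcript or the trace of an $(r,\varepsilon)$-poll. If the conditional distribution of $f$ given $\mathcal G$ is always tiltable, then $\overline{\mathrm{err}}\le5\varepsilon\sqrt r$.*

*Proof.* Let $T$ be the output. Let $T'$ be the output of a second run on the same profile with a fresh seed. Under any distribution of profiles, the means of $T'$ and $\bar f$ differ by at most $b$. Apply this to the conditional distribution and to its tilt. Then (T1) and (T2) give
$$\frac1{2\sqrt r}\cdot\frac1n\sum_i\operatorname{Var}(f_i\mid\mathcal G)\le2b+\operatorname{Var}(T'\mid\mathcal G)^{1/2}.$$
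Since $\mathcal G$ determines $T$, we have $\mathbb E\operatorname{Var}(T'\mid\mathcal G)\le\mathbb E(T'-T)^2=2v$. Taking expectations and using Cauchy–Schwarz,
$$\overline{\mathrm{err}}\le2\sqrt r\,\big(2b+\sqrt{2v}\big)\le2\sqrt{6r(b^2+v)}\le5\varepsilon\sqrt r.\qquad∎$$

**Proof of Lemma 2.** The trace can be generated by inspecting parents one at a time, with each inspected vertex determined by the seed and the earlier inspections. Given the trace, the uninspected parents are therefore independent and have their original distributions. So the conditional distribution is again a copying model. By Claim 1, it suffices to show that every copying model is tiltable.

Put $\alpha_w=\mathbb Ef_w$ and $\theta=1/\sqrt r$. Every non-terminal satisfies $\alpha_w=\sum_uP(w,u)\alpha_u$. Hence the Doob transform
$$\tilde P(w,u)=P(w,u)\,\frac{1+\theta\alpha_u}{1+\theta\alpha_w}$$
defines another copying model. It multiplies the probability of any path from $x$ to $y$ by $(1+\theta\alpha_y)/(1+\theta\alpha_x)$. Summing over the paths from $i$ to the terminal with opinion $1$, we get
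$$\tilde{\mathbb E}f_i-\alpha_i=\frac{(1+\theta)\alpha_i}{1+\theta\alpha_i}-\alpha_i=\frac{\theta\alpha_i(1-\alpha_i)}{1+\theta\alpha_i}\ge\frac\theta2\operatorname{Var}(f_i).$$
This is (T1).

For (T2), let $x_j$ be the $j$-th respondent of a poll. Let $y_j$ be the first vertex of her lineage that is a terminal or lies on the lineage of an earlier respondent. The likelihood ratio of the trace is $\prod_j\ell_j$, where
$$\ell_j=\frac{1+\theta\alpha_{y_j}}{1+\theta\alpha_{x_j}}.$$
Condition on the seed and the earlier lineages, which determine $x_j$. Then $\ell_j$ is a conditional likelihood ratio, so its mean is $1$. It lies in an interval of length at most $\theta$, so its variance is at most $\theta^2/4=1/(4r)$. ∎

For Lemma 3 we need more notation. Sums over $w$ below range over non-terminals. Put
$$a_w=\sum_uP(w,u)f_u,\qquad\xi_w=f_w-a_w.$$
Given the parents of all vertices below $w$, the opinion $f_w$ is Bernoulli with mean $a_w$. The $\xi_w$ are therefore martingale differences, and for deterministic weights $g$,
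$$\|g\|^2:=\mathbb E\Big(\sum_wg(w)\xi_w\Big)^2=\sum_wg(w)^2\,\mathbb E[a_w(1-a_w)].$$
For $Q\subseteq V$, let $U(Q)$ be the set of non-terminals on the lineages of the members of $Q$. Let $U$ be this set for the respondents of the poll.

**Claim 2.** *For any deterministic weights with $0\le g\le1$,*
$$\mathbb E\sum_{w\in U}g(w)|\xi_w|\le8r\ln2+\tfrac12\|g\|^2.$$

*Proof.* Fix the seed. Define
$$Z(Q)=\sum_{w\notin U(Q)}g(w)\xi_w,\qquad R=\sum_wg(w)^2a_w(1-a_w),$$
so that $\mathbb ER=\|g\|^2$.

For a fixed set $Q$, condition on its lineages and reveal the remaining parents in increasing order. The terms of $Z(Q)$ are then martingale differences bounded by $1$, and their conditional variances sum to at most $R$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\exp\big(\theta Z(Q)-\theta^2R\big)\le1\qquad\text{for }|\theta|\le1.$$

Let $Q_0$ and $Q_1$ be the sets of respondents who answer $0$ and $1$. Each is determined by the answer string, so each takes at most $2^r$ values. Summing the last inequality over these values gives
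$$\mathbb E\exp\big(\theta Z(Q_a)-\theta^2R\big)\le2^r\qquad(a=0,1).$$
Jensen's inequality with $\theta=\pm1/4$ yields
$$|\mathbb EZ(Q_a)|\le4r\ln2+\tfrac14\|g\|^2.$$

Every vertex of $U(Q_a)$ has opinion $a$. Thus $U$ is the disjoint union of $U(Q_0)$, where $\xi_w\le0$, and $U(Q_1)$, where $\xi_w\ge0$. It follows that
$$\sum_{w\in U}g(w)|\xi_w|=Z(Q_0)-Z(Q_1),$$
which proves the claim. ∎

**Proof of Lemma 3.** Extend $d(u,w)=\Pr[f_u\ne f_w]$ to all of $W$. Put
$$\rho_j=\tfrac12\min_{l\ne j}d(z_j,z_l),\qquad B_j=\{w\in W:d(z_j,w)<\rho_j\}.$$
These balls are disjoint by the triangle inequality. Discard the indices with $\rho_j=0$. Also discard the at most two indices whose balls contain a terminal. The discarded indices contribute at most $2$ to $\mathrm{NN}(z)$.

For each remaining $j$, run an auxiliary Markov chain with kernel $P$ from $z_j$ until it leaves $B_j$. It does leave, because it strictly descends and $B_j$ contains no terminal. Let $q_j$ be the distribution of its first vertex outside $B_j$. Let $g_j(w)$ be the probability that it visits $w$ strictly before leaving. Both $q_j$ and $g_j$ are deterministic. For every realization of the opinions, telescoping along the chain gives
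$$\psi_j:=\sum_wg_j(w)\xi_w=\sum_uq_j(u)\,(f_{z_j}-f_u).$$
All nonzero terms on the right have the sign of $2f_{z_j}-1$. Hence
$$|\psi_j|=(2f_{z_j}-1)\psi_j\le1,\qquad\mathbb E|\psi_j|=\sum_uq_j(u)\,d(z_j,u)\ge\rho_j.\tag{4}$$
Put $A=\sum_j\mathbb E|\psi_j|$ and $g=\sum_jg_j$. The $g_j$ have disjoint supports, so $0\le g\le1$ and
$$\|g\|^2=\sum_j\mathbb E\psi_j^2\le A.$$

Let $\hat f_j=\mathbb E[f_{z_j}\mid\mathcal G]$. Since opinions are binary, $\mathbb E|f_{z_j}-\hat f_j|=2\,\mathrm{err}(z_j)$. By (4),
$$\mathbb E|\psi_j|\le4\,\mathrm{err}(z_j)+\mathbb E\big[(2\hat f_j-1)\psi_j\big].$$
If $w\notin U$, the parent of $w$ has not been inspected, so $\mathbb E[\xi_w\mid\mathcal G]=0$. The factor $2\hat f_j-1$ is determined by $\mathcal G$ and lies in $[-1,1]$. The last expectation is therefore at most $\mathbb E\sum_{w\in U}g_j(w)|\xi_w|$. Summing over $j$ and applying Claim 2,
$$A\le4\sum_j\mathrm{err}(z_j)+8r\ln2+\frac A2.$$
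Finally, (4) gives
$$\mathrm{NN}(z)\le2+2A\le2+32r\ln2+16\sum_j\mathrm{err}(z_j),$$
and $2+32r\ln2\le25r$. ∎

**Proof of Theorem 1.** In a copying model, apply Lemma 3 to a list of $k+1$ uniform people, drawn independently of each other and of everything else. Together with Lemma 2, this shows that every poll with $r$ interviews satisfies
$$\Delta_k\le80\sqrt{r(b^2+v)}+\frac{25r}k.\tag{5}$$
For a fixed poll, $b$ does not depend on the distribution of $f$, while $v$ and $\Delta_k$ depend on it continuously. So (5) also holds for limits of copying models.

It remains to express a VIO distribution as such a limit. Fix a small $h>0$. For each person $i$, create a vertex $i'$ that chooses between the terminals according to her innate distribution. Create a vertex $(i,0)$ with parent $i'$. For $l\ge1$, let the parent of $(i,l)$ be:

- $(i,l-1)$, with probability $1-h\lambda_i$;
- $i'$, with probability $h\lambda_ip_i$;
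- otherwise $(j,l-1)$, where $j$ is an out-neighbor chosen according to the edge weights.

On pairs of innate and expressed profiles, one level has transition matrix $I+h\mathcal L+O(h^2)$, where $\mathcal L$ is the generator of the VIO process. As $h\to0$, the opinions at level $\lfloor\tau/h\rfloor$ therefore converge in distribution to the VIO opinions at time $\tau$. The steady state is the further limit $\tau\to\infty$. This proves (2).

By Lemma 1,
$$\mathcal V_k\le\frac{120\,\varepsilon\sqrt r}k+\frac{38r}{k^2}.$$
This is at most $\varepsilon^2$ when $k\ge121\sqrt r/\varepsilon$. ∎

### A.3 Proof of Theorem 2

**Proof of Lemma 4(a).** Put $J=\lceil\log_2n\rceil$. Run the poll $2^J$ times on the same profile with independent seeds, and then interview all $n$ people. Let $\mathcal F_t$ be generated by all the seeds and the first $t$ answers. Define
$$\eta_t=\frac1n\sum_i\mathbb E\operatorname{Var}(f_i\mid\mathcal F_t),\qquad m_t=\mathbb E[\bar f\mid\mathcal F_t].$$
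Then $\eta_r=\overline{\mathrm{err}}$, and $\eta_t=0$ after the last interview.

Condition on $\mathcal F_t$. This fixes some coordinates of $f$, so the conditional distribution is totally positive. Let $x$ be the next respondent and let $p=\mathbb E[f_x\mid\mathcal F_t]$. If $p\in\{0,1\}$, her answer changes nothing. Otherwise put
$$\beta_i=\mathbb E[f_i\mid\mathcal F_t,f_x=1]-\mathbb E[f_i\mid\mathcal F_t,f_x=0].$$
Covariances are nonnegative, so $0\le\beta_i\le1$. In expectation, the answer lowers the conditional variance of $f_i$ by $\beta_i^2p(1-p)\le\beta_ip(1-p)$. Also $m_{t+1}-m_t=(f_x-p)\frac1n\sum_i\beta_i$, and $|f_x-p|$ has conditional mean $2p(1-p)$. Hence
$$\eta_t-\eta_{t+1}\le\tfrac12\,\mathbb E|m_{t+1}-m_t|.$$

Because the poll is unbiased, the average of the first $K$ outputs has mean squared error at most $\varepsilon^2/K$. Thus $\mathbb E(\bar f-m_{Kr})^2\le\varepsilon^2/K$. For $l\le Kr$, Cauchy–Schwarz and the orthogonality of martingale increments give
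$$\eta_{Kr}-\eta_{Kr+l}\le\tfrac12\sqrt{l\,\mathbb E(\bar f-m_{Kr})^2}\le\tfrac12\,\varepsilon\sqrt r.$$
Apply this with $l=Kr$ for $K=1,2,4,\dots,2^{J-1}$, and with $l=n$ for $K=2^J$. Summing gives
$$\eta_r\le\tfrac12(J+1)\,\varepsilon\sqrt r\le\varepsilon\sqrt r\log_2(2n).\qquad∎$$

**Proof of Lemma 4(b).** Conditioning on the transcript fixes the respondents' opinions and leaves an Ising ferromagnet on the other coordinates. By Claim 1, it suffices to show that such a distribution is tiltable.

We use duplicate variables, as in Lebowitz (1974). Draw independent copies $f$ and $f'$, including the hidden coordinates, and let $D=\{i:f_i\ne f_i'\}$. Condition on the vector $f+f'$. In the product of the two Ising weights, the field terms are now constant. So are the terms of pairs not contained in $D$. Since $f'=1-f$ on $D$, the restriction of $f$ to $D$ is an Ising model with couplings $2J_{ij}$ and no fields.

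Open each pair $\{i,j\}\subseteq D$ with $f_i=f_j$ independently with probability $1-e^{-2J_{ij}}$. Given the open pairs, the connected components they form in $D$ carry independent fair opinions (Edwards and Sokal 1988).

To define the tilt, keep the joint distribution of $f+f'$ and the open pairs. Give each component opinion $1$ independently with probability $(1+\theta)/2$, where $\theta=1/(2\sqrt r)$. The mean of $f_i$ increases by $\frac\theta2\Pr[i\in D]=\theta\operatorname{Var}(f_i)$, which is (T1).

For (T2), take as data the seed, the vector $f+f'$, the open pairs, and the answers. An interview that reaches a new component multiplies the likelihood ratio by $1+\theta$ or $1-\theta$, with equal probability. Any other interview multiplies it by $1$. Each factor therefore has conditional mean $1$ and variance at most $1/(4r)$. ∎

**Proof of Lemma 5.** Define the energy $\mathcal E(x)=\log_2(1/\mu(x))\ge0$. Total positivity says that
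$$\mathcal E(x\vee y)+\mathcal E(x\wedge y)\le\mathcal E(x)+\mathcal E(y).\tag{6}$$
Let $S$ be the set of people with non-constant records. We may assume that $S$ is nonempty, so $t\ge2$. Put $\top=\bigvee_jx^j$ and $\bot=\bigwedge_jx^j$.

Every profile below is obtained from the $x^j$ by joins and meets, so its energy is finite. All these profiles agree outside $S$. We describe them only on $S$, where $\top=1$ and $\bot=0$.

*Step 1: inserting a profile into a chain.* Given profiles $G_0\ge\dots\ge G_j$ and another profile $x$, set $G_{-1}=\top$ and $G_{j+1}=\bot$. For $0\le i\le j+1$, define
$$C_i=G_{i-1}\wedge x,\qquad G_i'=G_i\vee C_i.$$
Since $G_i\le G_i'\le G_{i-1}$, the $G_i'$ again form a chain. We have $C_0=x$ and $C_{j+1}=G'_{j+1}$, and $G_i\wedge C_i=C_{i+1}$ for $i\le j$. Summing (6) over the pairs $(G_i,C_i)$ with $0\le i\le j$ gives
$$\sum_{i=0}^{j+1}\mathcal E(G_i')\le\sum_{i=0}^{j}\mathcal E(G_i)+\mathcal E(x).\tag{7}$$
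Inserting $x^2,\dots,x^t$ into the one-element chain $x^1$ produces a chain with ends $\top$ and $\bot$. Hence
$$\mathcal E(\top)+\mathcal E(\bot)\le\sum_j\mathcal E(x^j).\tag{8}$$

*Step 2: random chains.* At stage $j\in\{0,\dots,t\}$, divide $S$ into *cells* according to the first $j$ entries of the records. The *level* of a cell is the number of ones among these entries. For $0\le i\le j$, let $\nu_{j,i}$ be the distribution of the profile that equals $1$ on cells of level above $i$, equals $0$ on cells of level below $i$, and takes an independent fair value on each cell of level $i$. Put
$$\Phi_j=\sum_{i=0}^j\mathbb E_{G\sim\nu_{j,i}}\,\mathcal E(G).$$
At stage $0$ there is one cell, so $\Phi_0=\frac12\big(\mathcal E(\top)+\mathcal E(\bot)\big)$.

For $j<t$, draw $G_i\sim\nu_{j,i}$ independently for $0\le i\le j$. These profiles always form a chain. Insert $x=x^{j+1}$ into it. On a stage-$j$ cell of level $l$,
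$$G_i'=\begin{cases}1,&l>i,\\ G_i\vee x,&l=i,\\ G_{i-1}\wedge x,&l=i-1,\\ 0,&l<i-1.\end{cases}$$
So $G_i'$ equals $1$ on the new cells of level above $i$, and $0$ on those of level below $i$.

A new cell of level $i$ arises in one of two ways. It is the part of an old cell of level $i$ on which $x=0$, or the part of an old cell of level $i-1$ on which $x=1$. In either case, $G_i'$ inherits the fair value of that old cell. Distinct new cells of level $i$ come from distinct old cells, so these values are independent. Hence $G_i'\sim\nu_{j+1,i}$, and (7) gives
$$\Phi_{j+1}\le\Phi_j+\mathcal E(x^{j+1}).$$
With (8), this yields $\Phi_t\le\frac32\sum_j\mathcal E(x^j)$.

*Step 3: counting cells.* Relative entropy is nonnegative, so the mean of $\mathcal E$ under any distribution is at least the entropy of that distribution. The entropy of $\nu_{t,i}$, in bits, is the number of stage-$t$ cells of level $i$. Thus $\Phi_t$ is at least the total number of cells, which is the number of distinct non-constant records. ∎

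**Proof of Lemma 6.** The marginal distribution of the listed people is totally positive. Let $N_\rho$ count the indices $j$ with $\min_{l\ne j}d(z_j,z_l)\ge\rho$. For $0<\rho\le1$, draw
$$t=\lceil\ln(2N)/\rho\rceil\le2\ln(2N)/\rho$$
independent profiles from this marginal. Each index counted by $N_\rho$ has a record shared by no other index with probability at least $1-Ne^{-\rho t}\ge1/2$. By Lemma 5, the expected number of distinct records is at most $2+\frac32tH$. Therefore
$$N_\rho\le4+\frac{6H\ln(2N)}\rho.$$
Using $N_\rho\le N$ for $\rho<1/N$, we obtain
$$\mathrm{NN}(z)=\int_0^1N_\rho\,d\rho\le5+6H\ln(2N)\ln N.$$

For the second claim, the seed is independent of $f$ and the answers are $r$ bits. Let $h$ be the binary entropy function. Subadditivity of conditional entropy gives
$$H\le r+\sum_j\mathbb E\,h\big(\mathbb E[f_{z_j}\mid\mathcal G]\big).$$
For $p\in[0,1]$, put $u=\min(p,1-p)$, so that $u\le2p(1-p)$. Then
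$$h(p)\le u\log_2(e/u)\le u\log_2N+2/N,$$
where the last step uses $\ln y\le y-1$ with $y=1/(uN)$. Summing over the $N$ indices proves the claim. ∎

**Proof of Theorem 2.** Apply Lemma 6 to a uniform random list of length $k+1$, and then apply Lemma 1. This gives
$$\mathcal V_k=O\Big(\frac{r\log^2(2k)}{k^2}+\frac{\overline{\mathrm{err}}\,\log^3(2k)}{k}\Big).$$
Put $a=\sqrt r/\varepsilon\ge1$, and let $C$ be a sufficiently large absolute constant.

For (a), take $k=\lceil Ca\log^4(2n)\rceil$. If $2k>n$, the variance is zero. Otherwise $\log(2k)\le\log(2n)$, and Lemma 4(a) gives $\mathcal V_k\le\varepsilon^2$.

For (b), take $k=\lceil Ca\log^3(2a)\rceil$. By Lemma 4(b),
$$\frac{\mathcal V_k}{\varepsilon^2}=O\Big(\frac{a^2\log^2(2k)}{k^2}+\frac{a\log^3(2k)}k\Big).$$
This is at most $1$ for large $C$, uniformly in $a\ge1$. ∎

### A.4 Proofs of Theorem 3 and Proposition 2

Suppose that all distances between distinct people are at least $\rho$. A partition into at most $m$ groups has at least $n^2/m-n$ ordered pairs of distinct people who share a group. By (1), and the reduction to simple partitions, every partition with at most $m\le n/2$ samples has expected variance at least
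$$\frac\rho2\Big(\frac1m-\frac1n\Big)\ge\frac\rho{4m}.\tag{9}$$

**Proof of Theorem 3.** Put $\delta=1/c$. Take $c$ independent communities, each with $r$ *followers*. With probability $1-\delta$, a community is unanimous, with a fair common opinion. With probability $\delta$ it is *split*, and its followers have independent fair opinions. We first realize this distribution as a limit in both models.

*The VIO instance.* Use fair innate opinions, and add two leaders to each community as members of the population.

- The first leader has inward probability $1$.
- The second has inward probability $2\delta$ and rate $\gamma$, and otherwise copies the first.
- Each follower has inward probability $\gamma$ and rate $1$, and otherwise copies a uniformly chosen leader of her community.

In the steady state, the leaders disagree with probability $\delta$. As $\gamma\to0$, with probability tending to $1$, every follower's last update was a copy made after the second leader's last update. The limit is therefore the stated distribution, with a community split exactly when its leaders disagree.

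*The Ising instance.* Add hidden coordinates $y,y'\in\{0,1\}$ to each community, and give the community the ferromagnetic weight
$$\omega^{\,y+1-y'}\exp\Big(-K\sum_i\big[y(1-f_i)+(1-y')f_i\big]\Big),\qquad\omega=\frac{(1-\delta)2^{r-1}}\delta.$$
As $K\to\infty$, the marginal weight tends to $1+\omega$ on the two unanimous profiles and to $1$ on all others. This is again the stated distribution.

We now prove strict inequalities for the two limit distributions. They persist for small $\gamma$ and large $K$, by continuity and because only finitely many partitions are involved.

*The poll.* We use two-phase sampling (Neyman 1938). First interview $\ell=\lceil\log_2(2c)\rceil$ fixed followers in each community. Let $F$ be the union of the communities in which these answers differ. For $i\notin F$, let $g_i$ be the common answer heard in her community.

Put $r'=\lceil r/3\rceil$. Estimate $\sum_{i\in F}f_i$ from $r'$ independent uniform members of $F$. Estimate $\sum_{i\notin F}(f_i-g_i)$ from $r'$ independent uniform members of the complement. Skip either set if it is empty. Add the two estimates and the known sum $\sum_{i\notin F}g_i$, and divide by $n$.

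This poll is unbiased on every profile. For large $r$ it uses $c\ell+2r'\le r$ interviews. Its sample variance is at most
$$\frac1{r'}\Big(\frac{|F|^2}{4n^2}+\frac{|\{i\notin F:f_i\ne g_i\}|}n\Big).$$
Only split communities belong to $F$, so $\mathbb E(|F|/n)^2\le\delta^2+\delta/c=2\delta^2$. A community is split but outside $F$ with probability $\delta2^{1-\ell}\le\delta^2$. Hence
$$v\le\frac3r\Big(\frac{\delta^2}2+\delta^2\Big)<\frac{5\delta^2}r=\varepsilon^2.$$

*The partitions.* All distances between distinct people, including the leaders, are at least $\delta/2$. Suppose that
$$m\le\frac{\sqrt r}{20\varepsilon}=\frac{cr}{20\sqrt5}.$$
Then $m\le n/2$. By (9), the expected variance is at least
$$\frac{\delta}{8m}\ge\frac{20\sqrt5}8\cdot\frac{\delta^2}r>\varepsilon^2.\qquad∎$$

**Proof of Proposition 2.** Interview the leaders, and let $g$ be the profile that their answers imply. Interview one more uniform person $x$, and output $\bar g+f_x-g_x$. This is unbiased on every profile. Under the model $f=g$, so $v=0$.

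Two independent opinions are at distance $1/2$. A leader is at distance $1/4$ from a majority that includes her. Two majorities sharing two leaders are at distance $1/4$, and two sharing one leader are at distance $3/8$.

By (9), every partition with at most $n/2$ samples has expected variance at least $1/(8n)>\varepsilon^2$. Finally, $n=t+\binom t3$, so $n/2=\Omega(t^3)$, while $\sqrt r/\varepsilon=3\sqrt{(t+1)n}=O(t^2)$. ∎
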